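# On Wavelet Estimation in Censored Regression without Censoring Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonparametric accelerated failure time model $Y=g(X)+\sigma(X)\varepsilon$ under independent censoring when the censoring indicator is never recorded. Follow-up is finite, and the error and censoring distributions are unknown. Suppose that $(g,\sigma)$ is continuous and not constant, and that $\varepsilon$ has a positive continuous hazard rate, which is analytic unless $\sigma$ is known to be constant. We show that $g$ and $\sigma$ are identified, up to the location and scale of the error, if and only if the model is not also a Cox model. For a uniform design, near any such non-Cox model with a smooth error hazard, an adaptive wavelet estimator attains the complete-data minimax rate $n^{-2\alpha/(1+2\alpha)}$ over Besov classes $B^\alpha_{pq}$, $\alpha>1/p$. We also treat any number of independent risks with unobserved causes. If their regression curves are non-parallel and their hazards satisfy a linear independence condition, all regression and scale functions are identified. For constant scales and smooth hazards, the same local rate is attained.

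**Key Words:** Accelerated failure time model; adaptive estimation; competing risks; identifiability; masked causes; minimax estimation; wavelet thresholding.

## 1 Introduction

The effect of a covariate on survival is usually described by the Cox model, where it multiplies the hazard, or by the accelerated failure time model, where it shifts the log-lifetime. The choice is commonly argued on grounds of fit and interpretation. We show that the two models also differ in the data that they require. Let $Y$ be a log-lifetime and $X$ a covariate, and suppose that

$$Y=g(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has an unknown law. Let $T$ be a censoring time, independent of $(X,Y)$, with unknown distribution function $G$. The standard observation is $(X,Z,\delta)$, where $Z=\min(Y,T)$ and $\delta=I(Y\le T)$.

Koul *et al.* (1981), Fan and Gijbels (1994) and Brunel and Comte (2006) estimate the regression by transforming such data. Li, MacGibbon and Valenta (2006), whose setting we adopt, combine Kaplan–Meier weights with wavelet thresholding. For bounded responses they come within a logarithmic factor of the minimax rate over Besov classes. All of these methods depend on $\delta$.

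Often $\delta$ is unavailable. A registry may record the date of death without saying whether the disease under study caused it. The usual remedies need indicators for part of the sample (van der Laan and McKeague, 1998) or take $G$ from life tables (Estève *et al.*, 1990). The identification theorems of Heckman and Honoré (1989) and Lee and Lewbel (2013) allow dependent risks, but the cause must be observed.

An unlabelled minimum has been studied mainly within parametric families; see Anderson and Ghurye (1977), Basu and Ghosh (1980), and the disequilibrium model of Fair and Jaffee (1972). Cherapanamjeri *et al.* (2022) identify any number of linear regressions from their maximum when errors and covariates are Gaussian. The closest nonparametric work that we know concerns mixtures of regressions (Hunter and Young, 2012; Kitamura and Laage, 2018). From it we borrow the non-parallelism condition and the idea of solving a linear system across covariate values. The transform arguments of Kitamura and Laage use the whole conditional distribution. Here only a sum of hazards on a half-line is available, and non-parallelism alone does not give identification.

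We observe only $(X,Z)$, up to a finite time, and prove three results.

1. Let $(g,\sigma)$ be continuous and nonconstant. Let the error hazard be positive and continuous, and analytic if $\sigma$ is unknown. Then the normalized $g$ and $\sigma$ are identified exactly when (1.1) is not a Cox model, that is, outside homoscedastic Weibull regression.
2. For any number of independent risks of the form (1.1), one scalar covariate identifies all normalized regression and scale functions, provided that the curves are non-parallel and the hazards satisfy a linear independence condition. No exclusion restriction is needed.
3. With smooth error hazards and uniform design, a wavelet estimator attains the complete-data minimax rate, without a logarithmic factor, uniformly near any model identified in this way. For several risks, we prove this when their number is known and their scales are constant.

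Section 2 defines the model and the estimator. Section 3 states and proves the main results. Section 4 gives examples and treats an unknown transformation of time, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

## 2 Notation and Estimators

Let $X,T,\varepsilon_1,\dots,\varepsilon_K$ be independent, with $X$ uniform on $[0,1]$. We observe $n$ independent copies of $(X,Z)$, where

$$Z=\min(Y_1,\dots,Y_K,T),\qquad Y_k=g_k(X)+\sigma_k(X)\varepsilon_k. \tag{2.1}$$

The case $K=1$ is (1.1), and we then omit the index $k$. The case $K=2$ includes covariate-dependent censoring of location-scale form.

The study ends at a known finite time $\tau$, so that $T\le\tau$, and we assume $P(T=\tau)>0$. Otherwise $G$ is arbitrary. Put $\Lambda_0=-\log(1-G)$ and $\Lambda_k(u)=-\log P(\varepsilon_k>u)$. For $k\ge1$, $\Lambda_k$ is assumed finite with continuous derivative $\lambda_k$, and $g_k,\sigma_k,1/\sigma_k$ are bounded and measurable, with $\sigma_k>0$. Since the error laws are unknown, we fix their location and scale by

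$$\int_0^1g_k=0,\qquad \int_0^1\sigma_k=1. \tag{2.2}$$

In the *homoscedastic model* it is known that $\sigma_k\equiv1$; the errors may still have different variances. In the *heteroscedastic model* the $\sigma_k$ are unknown. A quantity is *identified* if it has the same value (almost everywhere, for functions of $x$) under all parameters of the model that give the same law of $(X,Z)$. The further conditions in our identification theorems are imposed only on the true parameter.

Let $\Gamma$ be the group of maps $u\mapsto g+\sigma u$, with $\sigma=1$ in the homoscedastic model and $\sigma>0$ in the heteroscedastic one. Differences of such maps span a space $\mathcal P$, consisting of the constants or of the affine functions, respectively. We write $|\cdot|$ for the Euclidean norm of the coefficients. Let $\gamma_k(x)\in\Gamma$ be the map $u\mapsto g_k(x)+\sigma_k(x)u$, let $\gamma_0$ be the identity, and put $[\gamma]f=f\circ\gamma^{-1}$. The parameter $\theta$ consists of the $\gamma_k$ and the $\Lambda_k$. The law of $(X,Z)$ is equivalent to

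$$H_\theta(z|x)=-\log P(Z>z\mid X=x)=\sum_{k=0}^K[\gamma_k(x)]\Lambda_k(z),\qquad z<\tau. \tag{2.3}$$

If $t_m\to0$ and $(\gamma_m-\gamma)/t_m\to\eta\in\mathcal P$, where $\gamma$ has slope $\sigma$, then

$$\frac{[\gamma_m]f-[\gamma]f}{t_m}\to-\frac1\sigma[\gamma](\eta f')=-([\gamma]\eta)\,([\gamma]f)'. \tag{2.4}$$

This holds pointwise for $f\in C^1$, and weakly for a Schwartz distribution $f$.

For estimation, fix $K$, an integer $r\ge1$ and constants $M,M'>1$. Let $\Gamma_M=\{\gamma\in\Gamma:|g|\le M,\ M^{-1}\le\sigma\le M\}$ and $u_M=M(|\tau|+M)$. Let $\Theta$ be the set of parameters for which $\gamma_k(x)\in\Gamma_M$, $\Lambda_0\le M'$ on $(-\infty,\tau)$, and $\Lambda_1,\dots,\Lambda_K$ have continuous derivatives of orders $0,\dots,r+1$ bounded by $M'$ on $(-\infty,u_M]$. Define

$$\|f\|^2=\int_{-\infty}^\tau f(z)^2e^z\,dz,\qquad |||H|||^2=\int_0^1\|H(\cdot|x)\|^2dx,$$

$$d(\tilde\theta,\theta)^2=\min_\pi\sum_{k=1}^K\int_0^1\big\{(\tilde g_{\pi(k)}-g_k)^2+(\tilde\sigma_{\pi(k)}-\sigma_k)^2\big\},$$

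where $\pi$ runs over permutations.

Let $\{\phi_l,\psi_{jl}:j\ge j_0\}$ be a compactly supported orthonormal wavelet basis on $[0,1]$, with $r$ continuous derivatives and $r$ vanishing moments (Cohen *et al.*, 1993). For $\alpha<r$, a function with coefficients $b_l,\beta_{jl}$ has Besov norm

$$\|f\|_{B^\alpha_{pq}}=\|b\|_p+\big\|\big(2^{j(\alpha+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j}\big\|_q .$$

We write $2^j\simeq a$ for $2^j\le a<2^{j+1}$.

The estimator has two stages. For each $z<\tau$ we first estimate $R_z(x)=P(Z>z\mid X=x)$. With $n_1=\lfloor n/2\rfloor$, put

$$\hat b_l=\frac1{n_1}\sum_{i\le n_1}I(Z_i>z)\phi_l(X_i),\qquad \hat\beta_{jl}=\frac1{n_1}\sum_{i\le n_1}I(Z_i>z)\psi_{jl}(X_i).$$

Let $2^{j_1}\simeq n/(\ln n)^2$. For $j_0\le J\le j_1$, let $\hat R_{z,J}$ be the truncation to $[0,1]$ of

$$\sum_l\hat b_l\phi_l+\sum_{j=j_0}^{j_1}\sum_l\hat\beta_{jl}I(|\hat\beta_{jl}|>t_j)\psi_{jl},\qquad t_j=8\sqrt{(j-J)_+/n_1}. \tag{2.5}$$

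Thresholds of this form are due to Delyon and Juditsky (1996). Let $\hat R_z$ be the candidate that minimizes $\sum_{i>n_1}\{I(Z_i>z)-\hat R_{z,J}(X_i)\}^2$. In the second stage we choose $\hat\theta\in\Theta$ with

$$|||\hat R-e^{-H_{\hat\theta}}|||\le\inf_{\theta\in\Theta}|||\hat R-e^{-H_\theta}|||+n^{-1}. \tag{2.6}$$

By separability, this choice can be made measurably. The estimator does not depend on $\alpha$, $p$, $q$ or the Besov radius.

## 3 Main results

The first condition below concerns one risk, and the other two concern any number of risks.

**(I)** $K=1$; $g$ and $\sigma$ are continuous and not both constant; and $\lambda>0$ on $\mathbb R$. In the heteroscedastic model, $\lambda$ is also real-analytic.

**(II)** For every finite $F\subset\Gamma$, there is positive probability that $\gamma_k(X)^{-1}\gamma_l(X)\notin F$ for all distinct $k,l\in\{0,\dots,K\}$.

**(III)** The functions $[\gamma]\Lambda_k$, $\gamma\in\Gamma$, $1\le k\le K$, are linearly independent on every half-line $(-\infty,t)$.

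Condition (II) is the non-parallelism condition. Section 4 verifies all three conditions in standard cases. For $K=1$, we say that $Y$ *follows a Cox model* if its conditional hazard rates given $X=x$, $x\in[0,1]$, are all proportional on $(-\infty,\tau)$.

**Theorem 3.1.** *Assume (I).*

*(a) If $Y$ does not follow a Cox model, then $g$ and $\sigma$ are identified. So are $G$ and the conditional distribution function of $Y$ on $(-\infty,\tau)$, and hence the law of $(X,Z,\delta)$.*

*(b) If $Y$ follows a Cox model, then $g$ is not identified. This case occurs exactly when $\sigma\equiv1$ and $\Lambda(u)=ce^{\rho u}$ for $u<\tau-\min g$, with $c,\rho>0$.*

**Theorem 3.2.** *Assume (II) and (III), in either model. Then the law of $(X,Z)$ has no representation (2.1) with fewer than $K$ risks. Every representation with $K$ risks has the same pairs $(g_k,\sigma_k)$, up to their order.*

For the rate, let $p,q\in[1,\infty]$, $1/p<\alpha<r$ and $L>0$. Fix $\theta^\circ\in\Theta$ whose functions $g_k^\circ,\sigma_k^\circ$ have $B^\alpha_{pq}$ norms less than $L$. Let $\mathcal G(\epsilon)$ consist of all $\theta\in\Theta$ such that, for $1\le k\le K$,

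$$\|g_k\|_{B^\alpha_{pq}},\ \|\sigma_k\|_{B^\alpha_{pq}}\le L,\qquad \sup_x|\gamma_k(x)-\gamma_k^\circ(x)|\le\epsilon,\qquad \sup_{u\le u_M}|\Lambda_k(u)-\Lambda_k^\circ(u)|\le\epsilon .$$

There is no further restriction on $G$. Since $\alpha>1/p$, the functions in this Besov ball have versions satisfying a common Hölder condition, and we use those versions.

**Theorem 3.3.** *Suppose that either*

*(a) $\theta^\circ$ satisfies (I) and is not a Cox model, or*

*(b) the model is homoscedastic and $\theta^\circ$ satisfies (II) and (III).*

*Then there are $\epsilon>0$ and $C<\infty$ such that the estimator (2.6) satisfies*

$$\sup_{\theta\in\mathcal G(\epsilon)}E_\theta\,d(\hat\theta,\theta)^2\le Cn^{-2\alpha/(1+2\alpha)}.$$

*Suppose also that $\sup|g_1^\circ|<M$ and that $\varepsilon_1$ has finite Fisher information for location under $\theta^\circ$. Then no estimator has maximal risk of smaller order over $\mathcal G(\epsilon)$, even if $X,Y_1,\dots,Y_K,T$ are all observed.*

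Theorem 3.1 comes from differentiating (2.3) along the range of $\gamma(\cdot)$, which requires no smoothness in $x$. Theorem 3.2 comes from an algebraic separation of the terms in (2.3). The main step for Theorem 3.3 is to turn these uniqueness statements into a Lipschitz bound for the inverse of $\theta\mapsto H_\theta$.

The following notion is common to the three proofs. Let $S\subset\Gamma^K$ be the support of $(\gamma_1(X),\dots,\gamma_K(X))$. Suppose that we are given a constant $M$, a measurable function $N$, and nondecreasing $C^1$ functions $\Lambda_1^*,\dots,\Lambda^*_{K^*}$ on $(-\infty,u_M]$ that vanish at $-\infty$. Call $\gamma^*\in\Gamma_M^{K^*}$ a *partner* of $\gamma\in S$ if

$$\sum_{k=1}^K[\gamma_k]\Lambda_k-\sum_{l=1}^{K^*}[\gamma_l^*]\Lambda_l^*=N\quad\text{a.e. on }(-\infty,\tau). \tag{3.1}$$

The set of such pairs $(\gamma,\gamma^*)$ is compact. If a second parameter gives the same law of $(X,Z)$, take $N=\Lambda_0^*-\Lambda_0$ and $M$ large. Then $\gamma^*(x)$ is a partner of $\gamma(x)$ for almost every $x$, so every point of $S$ has a partner.

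Under (I), $S$ is connected and has more than one point, so none of its points is isolated.

**Lemma 3.1.** *Assume (I) and that $Y$ does not follow a Cox model. Let $\tau_1=\tau$ in the homoscedastic model, and let $\tau_1$ be any real number in the heteroscedastic one. Let $N$ be a Schwartz distribution on $(-\infty,\tau_1)$. Suppose that for each $\gamma\in S$ there are $P,Q\in\mathcal P$, not both zero, with*

$$P\cdot([\gamma]\Lambda)'=Q\,N'. \tag{3.2}$$

*Then $N'$ vanishes outside at most one point.*

**Proof of Lemma 3.1:** Since $\lambda>0$, $Q$ is never the zero polynomial. If $P=0$ for some $\gamma$, the conclusion follows. Otherwise, any $\gamma,\bar\gamma\in S$ satisfy

$$P\bar Q\,([\gamma]\Lambda)'=\bar PQ\,([\bar\gamma]\Lambda)'$$

with nonzero $P,Q,\bar P,\bar Q\in\mathcal P$. In the homoscedastic model these are constants, so the two hazards are proportional. In the heteroscedastic model the identity extends to $\mathbb R$ by analyticity. Both hazards are positive, so $P\bar Q$ and $\bar PQ$ have the same real zeros with the same multiplicities. They have no other zeros and are therefore proportional. In both cases $Y$ would follow a Cox model. $\square$

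**Lemma 3.2.** *Assume (I) and that $Y$ does not follow a Cox model. If $K^*=1$ and every $\gamma\in S$ has a partner, then $N=0$ a.e. Moreover, there is $a\in\Gamma$ such that the only partner of any $\gamma\in S$ is $\gamma a$.*

**Proof of Lemma 3.2:** By (3.1), we may take $N$ to be $C^1$ with $N(-\infty)=0$. Fix $\gamma\in S$ and choose $\gamma_m\to\gamma$ in $S$, with $\gamma_m\ne\gamma$. Along a subsequence, partners $\gamma_m^*$ of $\gamma_m$ converge to a partner $\gamma^*$ of $\gamma$. Subtract the two equations (3.1) and divide by $|\gamma_m-\gamma|+|\gamma_m^*-\gamma^*|$. Along a further subsequence, (2.4) gives

$$P\cdot([\gamma]\Lambda)'=Q\cdot([\gamma^*]\Lambda^*)'$$

for some $P,Q\in\mathcal P$, not both zero. Since $([\gamma^*]\Lambda^*)'=([\gamma]\Lambda)'-N'$, we obtain $(Q-P)([\gamma]\Lambda)'=QN'$. Lemma 3.1 and continuity give $N'=0$, so $N=0$.

For any pair of partners, $a=\gamma^{-1}\gamma^*$ now satisfies $\Lambda=[a]\Lambda^*$ near $-\infty$. If $a'$ does too, then $\Lambda=[a'a^{-1}]\Lambda$ near $-\infty$. As $\Lambda$ is strictly increasing, $a'=a$. $\square$

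**Proof of Theorem 3.1:** (a) By Lemma 3.2, any parameter giving the same law has $\Lambda_0^*=\Lambda_0$, the same conditional hazard of $Y$ on $(-\infty,\tau)$, and $\gamma^*(x)=\gamma(x)a$. Condition (2.2) says that $\gamma(x)$ and $\gamma^*(x)$ both average to the identity map. Hence $a$ is the identity.

(b) Suppose that $Y$ follows a Cox model. Fix $\gamma\in S$, taking the translation by $\min g$ in the homoscedastic model. For $\gamma_m\to\gamma$ in $S\setminus\{\gamma\}$, we have $[\gamma_m]\Lambda=c_m[\gamma]\Lambda$ on $(-\infty,\tau)$. By (2.4), $\eta\lambda=c'\Lambda$ on $(-\infty,\gamma^{-1}(\tau))$ for some nonzero $\eta\in\mathcal P$ and some constant $c'$, which must be nonzero. In the heteroscedastic model this identity extends to $\mathbb R$, so $\eta$ has no zero and is constant. In either model $\Lambda(u)=ce^{\rho u}$ on the stated range, and proportionality forces $\sigma\equiv1$. Conversely, such a model has proportional hazards.

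For $0<b<\min e^{-\rho g}$, define $g^*$ by $e^{-\rho g^*}=e^{-\rho g}-b$, and put $\Lambda_0^*(z)=\Lambda_0(z)+bce^{\rho z}$. This leaves (2.3) unchanged. Since $g^*-g$ is not constant, the two regression functions still differ after centering. $\square$

For several risks we need some algebra. Let $\mathcal R$ be the ring of finite real linear combinations of the symbols $[\gamma]$, with $[\gamma][\gamma']=[\gamma\gamma']$. Ordering $\Gamma$ by the values of its elements at large arguments, and comparing largest terms, shows that $\mathcal R$ has no zero divisors. We use two classical facts.

- If the group ring of an amenable group over a field has no zero divisors, it satisfies the left and right Ore conditions (Tamari, 1954; for solvable groups such as $\Gamma$, see also Passman, 1977, Chapter 13).
- Such a ring lies in a skew field $\mathbb D$ in which any finitely many elements have a common left denominator, and also a common right denominator, in the ring. For a left module $\mathcal V$, an element vanishes in $\mathbb D\otimes_{\mathcal R}\mathcal V$ exactly when a nonzero element of the ring annihilates it (Lam, 1999, Section 10).

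In the homoscedastic model, $\mathbb D$ is an ordinary field of fractions. Let $\mathcal V$ be the module of measurable functions defined near $-\infty$, where two functions are equal if they agree a.e. on some left half-line. Put $\mathcal W=\mathbb D\otimes_{\mathcal R}\mathcal V$. Clearing denominators shows that, under (III), $\Lambda_1,\dots,\Lambda_K$ are linearly independent over $\mathbb D$ in $\mathcal W$. So are $\lambda_1,\dots,\lambda_K$ in the homoscedastic model, because a relation among their translates can be integrated from $-\infty$.

**Lemma 3.3.** *Let $E\subset\mathcal W$ be a finite-dimensional real subspace. There is a finite set $F=F^{-1}\subset\Gamma$, containing the identity, with the following property. If a finite sum $\sum_i[\gamma_i]w_i$ is zero, with all $w_i\in E$ and $w_j\neq0$, then $\gamma_j^{-1}\gamma_i\in F$ for some $i\ne j$.*

**Proof of Lemma 3.3:** We may assume $E\ne0$. Expand a real basis of $E$ in a $\mathbb D$-basis $(e_m)$ of its span, and let $D$ be a common right denominator of the coefficients. In the basis $(D^{-1}e_m)$, every element of $E$ has coordinates in $\mathcal R$, all supported in one finite set $\Sigma\subset\Gamma$. Some coordinate of $[\gamma_j]w_j$ contains a term $[\gamma_js]$ with $s\in\Sigma$. It must cancel against a term $[\gamma_is']$ with $i\ne j$ and $s'\in\Sigma$. Take $F=\Sigma\Sigma^{-1}$. $\square$

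**Lemma 3.4.** *Assume (II) and (III), and that every $\gamma\in S$ has a partner. Then $K^*\ge K$. If $K^*=K$, then after relabelling there are $a_k\in\Gamma$ such that $\Lambda_k=[a_k]\Lambda_k^*$ in $\mathcal W$, and the only partner of any $\gamma\in S$ is $(\gamma_ka_k)_k$.*

**Proof of Lemma 3.4:** Lemma 3.3 gives a set $F_1$ for the span of $N$, the $\Lambda_k$ and the $\Lambda_l^*$. It gives a set $F_2$ for the span of $N$, the $\Lambda_k$ and all $[a]\Lambda_l^*$ with $a\in F_1$. By (II), choose $\gamma\in S$ with $\gamma_k^{-1}\gamma_l\notin F_1F_1\cup F_2$ for all distinct $k,l\in\{0,\dots,K\}$. Let $\gamma^*$ be a partner.

Each $\Lambda_k$, $k\ge1$, is nonzero in $\mathcal W$. Applying Lemma 3.3 to (3.1), we find $\pi(k)$ and $a_k\in F_1$ with $\gamma^*_{\pi(k)}=\gamma_ka_k$. If $\pi(k)=\pi(l)$, then $\gamma_k^{-1}\gamma_l=a_ka_l^{-1}\in F_1F_1$, so $k=l$. Thus $K^*\ge K$.

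If $K^*=K$, relabel so that $\pi(k)=k$. Then

$$\sum_k[\gamma_k](\Lambda_k-[a_k]\Lambda_k^*)-N=0,$$

and by the choice of $F_2$ every term vanishes in $\mathcal W$. For an arbitrary pair of partners, (3.1) therefore becomes $\sum_k([\gamma_k]-[\gamma_k^*a_k^{-1}])\Lambda_k=0$ in $\mathcal W$. Independence gives $\gamma_k^*=\gamma_ka_k$. $\square$

**Proof of Theorem 3.2:** Apply Lemma 3.4 to a second representation. As in Theorem 3.1, (2.2) forces each $a_k$ to be the identity. $\square$

The next lemma is the quantitative form of these results. It requires no smoothness of the competing regression functions.

**Lemma 3.5.** *Under (a) or (b) of Theorem 3.3, there are $\epsilon>0$ and $C<\infty$ such that*

$$d(\tilde\theta,\theta)\le C\,|||H_{\tilde\theta}-H_\theta|||\qquad\text{for all }\theta\in\mathcal G(\epsilon),\ \tilde\theta\in\Theta.$$

**Proof of Lemma 3.5:** Suppose not. Then there are $\theta_n\in\mathcal G(1/n)$ and $\tilde\theta_n\in\Theta$ such that $E_n=H_{\tilde\theta_n}-H_{\theta_n}$ satisfies $d(\tilde\theta_n,\theta_n)>n|||E_n|||$. We pass to subsequences freely. The set $S$ and partners refer to $\theta^\circ$.

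*Step 1: consistency.* By the Arzelà–Ascoli theorem, for $k\ge1$, $\tilde\Lambda_{k,n}$ converges locally uniformly on $(-\infty,u_M]$, together with its derivative. Write the limit as $\Lambda_k^*+c_k$ with $\Lambda_k^*(-\infty)=0$, and put $\lambda_k^*=(\Lambda_k^*)'$. By Helly's theorem, $\tilde\Lambda_{0,n}-\Lambda_{0,n}$ converges pointwise. Let $N$ be its limit plus $\sum c_k$.

Call $x$ *good* if $\|E_n(\cdot|x)\|\le n^{-1/2}$. The other points have measure at most $d(\tilde\theta_n,\theta_n)^2/n$, which tends to zero. If the $x_n$ are good and $(\gamma^\circ(x_n),\tilde\gamma_n(x_n))\to(\gamma,\gamma^*)$ along a subsequence, dominated convergence shows that $\gamma^*$ is a partner of $\gamma$. Every $\gamma\in S$ arises in this way.

Lemma 3.2 or 3.4 therefore applies. After relabelling, uniqueness of partners gives $\tilde\gamma_{k,n}(x)-\gamma_k^\circ(x)a_k\to0$, uniformly over good $x$. Integrating in $x$ and using (2.2), we see that each $a_k$ is the identity.

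*Step 2: linearization.* With this labelling, put

$$\Delta_n^2=\sum_k\int|\tilde\gamma_{k,n}-\gamma_{k,n}|^2\ge d(\tilde\theta_n,\theta_n)^2,\qquad v_{k,n}(x)=\frac{\tilde\gamma_{k,n}(x)-\gamma_{k,n}(x)}{\Delta_n\sigma_k^\circ(x)}\in\mathcal P.$$

Then

$$\sum_k\int|\sigma_k^\circ v_{k,n}|^2=1,\qquad \int\sigma_k^\circ v_{k,n}=0. \tag{3.3}$$

With $A_{k,n}=(\tilde\Lambda_{k,n}-\Lambda_{k,n})/\Delta_n$, we have

$$\frac{E_n(\cdot|x)}{\Delta_n}=\sum_{k=0}^K[\gamma_{k,n}(x)]A_{k,n}+\sum_{k=1}^K\frac{([\tilde\gamma_{k,n}(x)]-[\gamma_{k,n}(x)])\tilde\Lambda_{k,n}}{\Delta_n}.$$

Integrate (2.4) along the segment from $\gamma_{k,n}(x)$ to $\tilde\gamma_{k,n}(x)$. For $z$ in a bounded interval, the last sum equals $-\sum_k[\gamma_k^\circ(x)](v_{k,n}(x)\lambda_k^*)$ plus a remainder. The remainder is $o(1)|v_n(x)|$ uniformly over good $x$, and $O(|v_n(x)|)$ for all $x$. The integral of $|v_n|^2$ over the points that are not good is $O(1/n)$. Since $|||E_n|||/\Delta_n\to0$, we obtain

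$$\sum_{k=0}^K[\gamma_{k,n}(x)]A_{k,n}=\sum_{k=1}^K[\gamma_k^\circ(x)]\big(v_{k,n}(x)\lambda_k^*\big)+o(1) \tag{3.4}$$

in $L^2([0,1]\times I)$, for every bounded interval $I\subset(-\infty,\tau)$.

We shall show that each $v_{k,n}$ converges in $L^2$ to a limit that does not depend on $x$. This contradicts (3.3). The difficulty is that we have no a priori bound on the $A_{k,n}$.

*Step 3: case (a).* By Lemma 3.2, we may replace $\lambda^*$ in (3.4) by $\lambda=\lambda^\circ$. The left side of (3.4) is bounded in $L^2([0,1]\times I)$. We apply Lemma A.1 to $A_{1,n}$ on compact subintervals of a half-line $(-\infty,u_1)$, chosen as follows.

- In the homoscedastic model, put $u_1=\tau-\min g^\circ$ and $\tau_1=\tau$. For a given compact subinterval, use an interval $[x_0,x_1]$ on which $g^\circ$ is sufficiently close to its minimum, with $g^\circ(x_0)\ne g^\circ(x_1)$.
- In the heteroscedastic model, fix $x_0<x_1$ with $\gamma^\circ(x_0)\ne\gamma^\circ(x_1)$. Choose $u_1$ so that their difference has no zero in $(-\infty,u_1]$ and $\gamma(u_1)<\tau$ for all $\gamma\in\Gamma_M$. Put $\tau_1=\min_{\gamma\in\Gamma_M}\gamma(u_1)$.

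For large $n$, the constants in Lemma A.1 do not depend on $n$. Hence $A_{1,n}'$ is a bounded sequence of Schwartz distributions on $(-\infty,u_1)$. After moving constants from $A_{1,n}$ to $A_{0,n}$, we may assume that $A_{1,n}$ converges to a distribution $A$. For each test function $w$ supported in $(-\infty,\tau_1)$,

$$\langle[\gamma_n(x)]A_{1,n},w\rangle\to\langle[\gamma^\circ(x)]A,w\rangle\quad\text{uniformly in }x.$$

We may also assume that $v_n$ converges weakly in $L^2$. Integrating (3.4) in $x$ then shows that $A_{0,n}$ converges to a distribution $A_0$ on $(-\infty,\tau_1)$. It follows from (3.4) that $\langle[\gamma^\circ(x)](v_n(x)\lambda),w\rangle$ converges in $L^2(dx)$ for every $w$.

Since $\lambda>0$ and $S$ is compact, there are $c>0$ and finitely many test functions $w_i$ with

$$\sum_i|\langle[\gamma](v\lambda),w_i\rangle|\ge c|v|,\qquad\gamma\in S,\ v\in\mathcal P. \tag{3.5}$$

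Thus $v_n$ converges in $L^2$ to some $v(\cdot)$. For almost every $x$, the pair $(\gamma,v)=(\gamma^\circ(x),v(x))$ solves

$$[\gamma](v\lambda-A)=A_0\quad\text{on }(-\infty,\tau_1). \tag{3.6}$$

By (3.5), the solutions of (3.6) in $S\times\mathcal P$ form a compact set. Every $\gamma\in S$ therefore occurs in a solution.

Given $\gamma\in S$, choose solutions $(\gamma_m,v_m)\to(\gamma,v)$ with $\gamma_m\neq\gamma$. Subtract their equations and divide by $|\gamma_m-\gamma|+|v_m-v|$. By (2.4), there are $\xi,\eta\in\mathcal P$, not both zero, with

$$[\gamma](\xi\lambda)=([\gamma]\eta)A_0'.$$

The left side equals $\sigma\cdot([\gamma]\xi)\,([\gamma]\Lambda^\circ)'$, so this has the form (3.2). By Lemma 3.1, $A_0$ is constant near $-\infty$. By (3.6), $v(x)\lambda-A$ equals the same constant near $-\infty$ for almost every $x$. Hence $v(x)$ does not depend on $x$.

*Step 4: case (b).* Now $\mathcal R$ is commutative and the $v_{k,n}(x)$ are real numbers. We eliminate the $A_{k,n}$ by means of

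$$D=\det\big([\gamma_k^\circ(x_j)]\big)_{j,k=0}^K\in\mathcal R.$$

The set of $(x_0,\dots,x_K)$ with $D\ne0$ has positive measure. Indeed, suppose that one leading principal minor is nonzero. The next has the form $\sum_{k\le j}[\gamma_k^\circ(x_j)]C_k$, where the $C_k$ do not depend on $x_j$ and $C_j\ne0$. By (II), these terms have disjoint supports for a set of $x_j$ of positive measure. Induction and Fubini's theorem prove the claim.

We may assume that, for almost every $x$, the remainder in (3.4) tends to zero in $L^2_{\rm loc}(-\infty,\tau)$. By Fatou's lemma, we can choose such points $x_0,\dots,x_K$ with $D\ne0$, and a subsequence along which all $v_n(x_j)$ converge. The left side of (3.4) then converges at each $x_j$.

Put $D_n=\det([\gamma_{k,n}(x_j)])$. By Cramer's rule, $D_nA_{k,n}$ is a signed sum of translates of these $K+1$ convergent sequences, and the lengths of the translations converge. Hence $D_nA_{k,n}\to B_k$ in $L^2_{\rm loc}$ of some left half-line. Applying $D_n$ to (3.4) gives

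$$\sum_{k=1}^Kv_{k,n}(x)[\gamma_k^\circ(x)]D\lambda_k^*\to\sum_{k=0}^K[\gamma_k^\circ(x)]B_k \tag{3.7}$$

in $L^2([0,1]\times I)$, for every bounded $I$ in some left half-line.

By Lemma 3.4, a nonzero element of $\mathcal R$ annihilates $\Lambda_k^*-\Lambda_k^\circ$ near $-\infty$. Differentiating shows that $\lambda_k^*=\lambda_k^\circ$ in $\mathcal W$. For each $\gamma\in S$, the functions $[\gamma_k]D\lambda_k^*$ are thus linearly independent on every left half-line. By compactness, some interval $I$ as in (3.7) and some $c>0$ satisfy

$$\Big\|\sum_kv_k[\gamma_k]D\lambda_k^*\Big\|_{L^2(I)}\ge c|v|,\qquad\gamma\in S,\ v\in\mathbb R^K.$$

So $v_n$ is Cauchy in $L^2$, and its limit satisfies

$$\sum_{k=1}^K[\gamma_k^\circ(x)]\big(v_k(x)D\lambda_k^*-B_k\big)-B_0=0\quad\text{in }\mathcal W,\text{ for almost every }x. \tag{3.8}$$

Apply Lemma 3.3 to the span of the $D\lambda_k^*$ and the $B_k$. By (II), there is a point $\bar x$ at which every term of (3.8) vanishes. Thus $B_0=0$ and $B_k=v_k(\bar x)D\lambda_k^*$ in $\mathcal W$. Substituting in (3.8) and using independence gives $v_k(x)=v_k(\bar x)$ for almost every $x$. $\square$

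**Proof of Theorem 3.3:** On $\Theta$ we have $0\le H_\theta\le(K+1)M'$. Lemma 3.5 and (2.6) therefore give

$$d(\hat\theta,\theta)\le C|||e^{-H_{\hat\theta}}-e^{-H_\theta}|||\le C\big(2|||\hat R-R|||+n^{-1}\big).$$

The upper bound follows by integrating the bound of Lemma A.2 against $e^zdz$.

For the lower bound, let $2^j\simeq n^{1/(1+2\alpha)}$ and replace $g_1^\circ$ by

$$g_1^\circ+c\,2^{-j(\alpha+1/2)}\sum_l\omega_l\psi_{jl},\qquad\omega_l=\pm1.$$

For small $c$ and large $n$, these parameters lie in $\mathcal G(\epsilon)$. Since the $g_k^\circ$ are distinct, $d$ agrees on this family with the $L^2$ distance. Replacing an estimator by the $d$-nearest member of the family at most doubles its error. By finiteness of the Fisher information, changing one sign changes the law of one complete observation by at most $Cc^2/n$ in squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now gives a lower bound of order $2^j2^{-j(2\alpha+1)}$, which is of order $n^{-2\alpha/(1+2\alpha)}$. $\square$

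**Remark 3.1.** Lemma 3.5 is deterministic. Any estimator of $P(Z>z\mid X=x)$ can be used in (2.6), and the estimates of $g_k$ and $\sigma_k$ inherit its rate.

**Remark 3.2.** For $K\ge2$ the error laws need not be identified, which is why Step 4 eliminates them. If $\sigma_k\equiv1$ and $b_1e^{-g_1}+b_2e^{-g_2}\equiv1$ with $b_k>0$, then adding $b_ke^u$ to $\Lambda_k$ for $k=1,2$ has the same effect as adding $e^z$ to $\Lambda_0$. This is compatible with (II) and (III).

## 4 Examples and an Extension

For log-normal and log-logistic lifetimes, and for gamma lifetimes with shape different from one, the log-lifetime has a positive analytic hazard that is not exponential. Its derivatives are bounded on left half-lines, and the Fisher information is finite. These laws meet the requirements that Theorems 3.1(a) and 3.3 place on the error.

Analyticity cannot simply be dropped from (I) in the heteroscedastic model. Let $a(\cdot)$ be continuous and nonconstant with $\tau<a(x)<b$, and let $P(Y>z\mid X=x)=(a(x)-z)/(b-z)$ for $z<\tau$. This is a location-scale model with $\sigma$ proportional to $b-a(x)$, and it is not a Cox model. We can replace $b$ by any $b'\in(\max a,b)$ and absorb the factor $(b'-z)/(b-z)$ into $1-G$.

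Condition (II) holds if the $\gamma_k$ are continuous and there is an interval on no subinterval of which any $\gamma_k^{-1}\gamma_l$, $k\ne l$, is constant. The exceptional $x$ then form a closed nowhere dense subset of that interval. In the homoscedastic model, nonconstant analytic functions $g_k$ with nonconstant differences suffice.

For (III), consider logistic laws and exponential-power laws, the latter having densities proportional to $\exp(-|(u-a)/s|^\nu)$ with $\nu>1$. The normal law is the case $\nu=2$.

**Proposition 4.1.** *The cumulative hazards of distinct laws from these two families are linearly independent on every left half-line.*

**Proof.** Take a vanishing linear combination. Near $-\infty$, its logistic part is a convergent series in functions $e^{\rho u}$, with a discrete set of positive exponents. The other terms are $o(e^{\rho u})$ for every $\rho$, so this series is zero. The derivative of the logistic part is meromorphic and hence vanishes identically. Among its nonzero terms, one with the smallest scale $s$, and location $a$, would be the only term with a pole at $a+i\pi s$. So there are no logistic terms. The ratio of any two remaining cumulative hazards tends to $0$ or $\infty$ at $-\infty$, so their coefficients vanish too. $\square$

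Thus (III) holds in the homoscedastic model for any number of normal or logistic errors, no two of which differ only by a shift. In the heteroscedastic model it holds for exponential-power errors with distinct exponents, together with at most one logistic error.

The method of Theorem 3.1 also applies when the transformation of time is unknown. Let $K=1$ and $h(Y)=g(X)+\varepsilon$, where $h$ is an unknown increasing $C^1$ diffeomorphism of $\mathbb R$.

**Proposition 4.2.** *In this model, let $g$ be continuous and nonconstant, and let $\lambda$ be positive and real-analytic. Then $G$ and the conditional distribution function of $Y$ on $(-\infty,\tau)$ are identified if and only if $1/\lambda(u)$ is not of the form $c_1+c_2e^{-\rho u}$ with $c_1\ge0$ and $c_2,\rho>0$.*

The exceptions are the Cox model and the Cox model with gamma frailty, which includes proportional odds.

**Proof.** Suppose that a second parameter gives the same law, and put $N=\Lambda_0^*-\Lambda_0$. For each $t$ in the range of $g$, the limiting argument of Lemma 3.2 gives $t^*$ and $\kappa(t)$ such that, on $(-\infty,\tau)$,

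$$\Lambda(h-t)-\Lambda^*(h^*-t^*)=N,\qquad\lambda^*(h^*-t^*)=\kappa(t)\lambda(h-t).$$

Hence $N'=\lambda(h-t)\{h'-\kappa(t)h^{*\prime}\}$. If $N=0$, the two parameters give the same $G$ and the same conditional law.

Otherwise $N'\ne0$ on some interval. There $f=1/\lambda$ satisfies $f(h-t)=\{h'-\kappa(t)h^{*\prime}\}/N'$. So $\kappa$ is differentiable, and on a rectangle $f'(y-t)$ is a function of $y$ times a function of $t$. By analyticity, $f'(u)=ce^{-\rho u}$ on $\mathbb R$. Positivity of $\lambda$ and its integrability at $-\infty$ give the stated form.

Conversely, the case $c_1=0$ is treated as in Theorem 3.1(b). If $c_1>0$, the conditional survival function is a negative power of $1+a(x)O(z)$, where $a=e^{-\rho g}$ and $O=(c_1/c_2)e^{\rho h}$. For $0<b<\min a$,

$$1+aO=(1+bO)\Big\{1+(a-b)\frac{O}{1+bO}\Big\}.$$

The power of the first factor can be absorbed into $1-G$. The second factor gives a model of the same type on $(-\infty,\tau)$. $\square$

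## 5 Conclusion

Under (I), censoring indicators are needed to identify a location-scale regression only when it is also a Cox model. Near any other such model with a smooth error hazard, their absence does not change the minimax rate over Besov classes. Under (II) and (III), identification extends to several independent risks, and so does the rate when their scales are constant.

We have not proved a rate for several heteroscedastic risks or for an unknown transformation. The constant and the neighbourhood in Theorem 3.3 come from a compactness argument and are not explicit. It would be useful to know how they behave as the error law approaches the Weibull case. The minimization in (2.6) is not convex, and its efficient computation also remains open.

## A Appendix

We use the universal chord theorem of Hopf (1937): if a continuous plane curve contains two points with difference $\eta$, then for every integer $m\ge1$ it contains two points with difference $\eta/m$. The dyadic smoothing in the next proof is the device familiar from Nash–Moser arguments.

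**Lemma A.1.** *Let $U$ and $U^+$ be compact intervals, with $U$ in the interior of $U^+$. Let $\gamma:[x_0,x_1]\to\Gamma_M$ satisfy $|\gamma(x)-\gamma(x')|\le L_0|x-x'|^\beta$, with $\beta>0$. Suppose that the affine function $\eta=\gamma(x_1)-\gamma(x_0)$ has absolute value at least $c_0>0$ on $U^+$, and that every $\gamma(x)$ maps $U^+$ into an interval $I$. For continuous $A$ and measurable $A_0$, put*

$$\mathcal E^2=\int_{x_0}^{x_1}\int_I\big([\gamma(x)]A+A_0\big)^2dz\,dx.$$

*Then $|\int AW'|\le C\mathcal E\|W\|_{C^s}$ for every smooth $W$ supported in $U$. Here $s$ depends only on $\beta$, and $C$ only on $U,U^+,M,L_0,\beta,c_0$ and $x_1-x_0$.*

**Proof.** Put $\kappa=1+1/(2\beta)$ and fix an integer $s>2\kappa$. For an interval $V\subset U^+$, let $\mu(V)$ be the supremum of $|\int AW'|$ over smooth $W$ supported in $V$ with $\|W\|_{C^s}\le1$. This is finite.

For each $m$, the chord theorem gives $x,x'$ with $\gamma(x')-\gamma(x)=\eta/m$. Move each point by at most $(c/m)^{1/\beta}$, where $c$ is small, so that $\|[\gamma(\cdot)]A+A_0\|_{L^2(I)}\le Cm^{\kappa-1}\mathcal E$ at both. On $U^+$ this changes the chord by at most $c_0/(2m)$. The map $\varphi=\gamma(x)^{-1}\gamma(x')$ then has the form $\varphi(u)=u+\zeta(u)/m$, where $\zeta$ is affine, has bounded coefficients, and is bounded away from zero on $U^+$. Subtracting to remove $A_0$ and changing variables, we get

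$$\|A\circ\varphi^{\pm1}-A\|_{L^2(U^+)}\le Cm^{\kappa-1}\mathcal E. \tag{A.1}$$

First fix a large $m$. The map $\varphi$ moves all points of $U^+$ in one direction by amounts of order $1/m$, and $\varphi^{-1}$ moves them in the other. So for some fixed $\rho>0$, the $\rho$-neighbourhood $U_\rho$ of $U$ lies in $U^+$, and its left and right two-thirds are each mapped into $U$ by one of $\varphi^{\pm1}$. Split a test function on $U_\rho$ into two corresponding pieces. The identity $\int A\,(W\circ\varphi^{\mp1})'=\int(A\circ\varphi^{\pm1})W'$ and (A.1) give

$$\mu(U_\rho)\le C\{\mu(U)+\mathcal E\}. \tag{A.2}$$

Next let $W$ be supported in $U_{\rho/2}$, and let $m$ be any sufficiently large integer. Put

$$\bar W(u)=\int_u^{\varphi(u)}\frac{mW}{\zeta}=\zeta(u)\int_0^1(W/\zeta)\big(u+t\zeta(u)/m\big)\,dt.$$

Then $\bar W$ is supported in $U_\rho$, and $\|\bar W-W\|_{C^s}\le Cm^{-1}\|W\|_{C^{s+1}}$. Also $\int A\bar W'=\int(A\circ\varphi^{-1}-A)\,mW/\zeta$. By (A.1),

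$$\Big|\int AW'\Big|\le Cm^\kappa\mathcal E\|W\|_\infty+Cm^{-1}\|W\|_{C^{s+1}}\,\mu(U_\rho). \tag{A.3}$$

Finally let $W$ be supported in $U$ with $\|W\|_{C^s}\le1$. Take a smooth kernel of integral one, supported in $[-\rho/2,\rho/2]$, whose moments of orders $1,\dots,s$ vanish. Successive differences of the mollifications of $W$ at scales $2^{-j}$ give $W=\sum_{j\ge0}W_j$, with convergence in $C^1$. Here $W_j$ is supported in $U_{\rho/2}$, $\|W_j\|_\infty\le C2^{-js}$ and $\|W_j\|_{C^{s+1}}\le C2^j$. Apply (A.3) to $W_j$ with $m=m_04^j$ and sum over $j$. Since $s>2\kappa$,

$$\mu(U)\le Cm_0^\kappa\mathcal E+Cm_0^{-1}\mu(U_\rho),$$

with $C$ independent of $m_0$. Insert (A.2) and take $m_0$ large to obtain $\mu(U)\le C\mathcal E$. $\square$

**Lemma A.2.** *Let $1/p<\alpha<r$. Uniformly over $z<\tau$ and over $\theta\in\Theta$ with $\|g_k\|_{B^\alpha_{pq}},\|\sigma_k\|_{B^\alpha_{pq}}\le L$,*

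$$E\int_0^1(\hat R_z-R_z)^2\le C(1+|z|)^{2r+2}\,n^{-2\alpha/(1+2\alpha)}.$$

**Proof.** We first bound the wavelet coefficients of $R_z$ by the standard telescoping argument for compositions. Write $R_z=\Phi\circ f$, where $f=(g_k,\sigma_k)_k$. By (2.3), the derivatives of $\Phi$ up to order $r+1$ are bounded on the box $\Gamma_M^K$ by $CL_z$, where $L_z=(1+|z|)^{r+1}$. Extend $\Phi$ to the whole space with a bound of the same order.

For $0\le i\le r$, the wavelet projections $f_j$ of $f$ satisfy

$$\|f-f_j\|_p\le C2^{-j\alpha},\qquad\|f_j^{(i)}\|_\infty\le C2^{ji},\qquad\|(f_{j+1}-f_j)^{(i)}\|_p\le C2^{j(i-\alpha)}.$$

Apply Leibniz's rule to

$$\Phi(f_{j+1})-\Phi(f_j)=(f_{j+1}-f_j)\cdot\int_0^1\nabla\Phi\big(f_j+t(f_{j+1}-f_j)\big)dt$$

and sum over levels. This gives $\|(\Phi\circ f_j)^{(r)}\|_p\le CL_z2^{j(r-\alpha)}$. By the vanishing moments, the coefficients of $R_z$ satisfy

$$2^{j(1/2-1/p)}\|\beta_{j\cdot}\|_p\le C\|\Phi\circ f-\Phi\circ f_j\|_p+C2^{-jr}\|(\Phi\circ f_j)^{(r)}\|_p\le CL_z2^{-j\alpha}.$$

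By Hölder's inequality, the resulting bound on the coefficients remains true when $p$ is replaced by $\min(p,2)$, and we make that replacement. With $s=\alpha+1/2-1/p$, we then have $\|\beta_{j\cdot}\|_p\le CL_z2^{-js}$. Either $s=\alpha$ or $s>1/2$, so $s>\alpha/(1+2\alpha)$.

We may assume that $n$ is large. Consider (2.5) with $2^J\simeq n^{1/(1+2\alpha)}$. The levels up to $J$ contribute at most $C2^J/n$ to its risk. The levels beyond $j_1$ contribute at most $CL_z^22^{-2j_1s}\le CL_z^22^J/n$.

For $J<j\le j_1$, put $e_{jl}=\hat\beta_{jl}-\beta_{jl}$. This is an average of centered variables with variance at most one, bounded by $C2^{j/2}$. Hence $Ee_{jl}^4\le Cn^{-2}$. Since $2^{j/2}t_j\to0$ uniformly, Bernstein's inequality gives $P(|e_{jl}|>t_j/2)\le2e^{-4(j-J)}$. The squared error of the thresholded coefficient is at most

$$3\min(\beta_{jl}^2,t_j^2)+9e_{jl}^2I(|e_{jl}|>t_j/2).$$

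By the Cauchy–Schwarz inequality, these levels contribute at most

$$C\sum_{j>J}\Big\{t_j^{2-p}L_z^p2^{-jsp}+2^jn^{-1}e^{-2(j-J)}\Big\}\le CL_z^22^J/n.$$

Truncation to $[0,1]$ does not increase the risk. For bounded responses and $m$ bounded candidates, least squares selection on the second half of the sample has risk at most twice the smallest risk plus $C(1+\log m)/n$ (Györfi *et al.*, 2002, Theorem 7.1). Here $m=O(\log n)$, and the lemma follows. $\square$
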